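\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\lmin}{\lambda_{\mathrm{min}}}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{An entrywise proof of the bounds for\\ randomized experimental design}
\author{Claude}
\date{Autonomous unpublished manuscript}

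\begin{document}
\maketitle

\begin{abstract}
  A randomized experimental design draws its experiments independently from the distribution that solves a convex relaxation of the design problem. Rizk, Colin, Thomas and Draief showed that, for the E and G-optimality criteria, $n$ such draws are optimal up to an explicit factor $1+O(1/\sqrt{n})$ with high probability. Their proof combines two matrix concentration inequalities, both derived from Lieb's concavity theorem. In this paper, we give a short, self-contained proof with the same constants. In a suitable basis, adding one experiment changes a single diagonal entry of a non-negative matrix, so matrix exponentials can be compared entry by entry. A scalar argument then gives one tail bound, which covers both criteria. The only matrix analysis required is the spectral theorem and the exponential series. We also recover, in a stronger form, the refined bound of the same authors for G-optimal design.
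\end{abstract}

\section{Introduction}
\label{sec:intro}

Experimental design asks which measurements to take in order to estimate a parameter accurately. In linear regression, accuracy is measured by a scalar function of the covariance of the least squares estimator, such as its largest eigenvalue (E-optimality) or the largest prediction variance (G-optimality); see \cite{Pukelsheim}. A simple strategy is to optimize over probability distributions on the experiments and then sample from the optimum. Rizk, Colin, Thomas and Draief \cite{Rizk} proved confidence bounds for this strategy under both criteria. They derive matrix Chernoff and Bennett inequalities from Lieb's concavity theorem \cite{Lieb} and the operator monotonicity of the logarithm. For G-optimality, they join the two through a perturbation formula for the inverse and conclude with the Kiefer--Wolfowitz theorem \cite{KW}.

It is standard in randomized least squares to whiten the experiments and then quote the matrix Chernoff inequality alone (see e.g.\ \cite{CDL,ChenPrice}). The difficulty then lies in that inequality, which has two main types of proof. The first bounds the trace of the moment generating function using either the Golden--Thompson inequality \cite{AW,Oliveira} or Lieb's theorem \cite{TroppBook}. Each of these needs a proof of its own; see \cite{KM} for a recent one of the former. The second differentiates this trace, as in Stein's method. The argument of Mackey et al.\ \cite{Mackey} is the most elementary we know that reaches the required constant, and it is the closest to ours. It constructs an exchangeable pair, bounds its conditional variance, and applies a mean value trace inequality deduced from the generalized Klein inequality. Tropp \cite{TroppComparison} obtains finer lower tail bounds by combining Stein's method with Stahl's theorem.

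We show here that these tools can be replaced by one fact: the exponential of a matrix with non-negative entries is non-decreasing in each entry. Besides whitening and the trace moment generating function of \cite{AW}, we borrow two ideas. The change of basis that produces non-negative entries was used by Katsnelson \cite{Katsnelson} for the rank-one case of Stahl's theorem. The differential inequality is the one known for scalar variables with a bounded size-bias coupling \cite{GG,AB}. Our contribution is to connect the two, which we have not seen done before, and to show that the resulting bound implies both theorems of \cite{Rizk} on optimal design.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:convergence} states the results. Appendix~\ref{sec:chernoff} contains the whole proof of the main theorem, and Appendix~\ref{sec:dimension} that of the refinement.

\section{Preliminaries}
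\label{sec:prelim}

\subsection{Definitions and notations}

All vectors and matrices are real. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For symmetric matrices, $\lmin(\bA)$ is the smallest eigenvalue of $\bA$, and $\bA\preceq\bB$ means that $\bB-\bA$ is positive semi-definite. The set of probability vectors $\mu=(\mu_1,\dots,\mu_K)$ is denoted $\Delta_K$.

\subsection{Randomized designs for linear regression}

Let $\mathcal{X}=\{\bx_1,\dots,\bx_K\}$ be a set of experiments spanning $\bbR^d$, and let $L\triangleq\max_k\|\bx_k\|^2$. The randomized design associated with $\mu\in\Delta_K$ draws indices $k_1,\dots,k_n$ independently from $\mu$. Its information matrix is
\[
  \bS_n\triangleq\sum_{i=1}^n\bx_{k_i}\bx_{k_i}^\top,
  \qquad\text{with mean } n\bM(\mu),\quad\text{where }
  \bM(\mu)\triangleq\sum_{k=1}^K\mu_k\bx_k\bx_k^\top .
\]
Under independent noise of unit variance, the least squares estimator has covariance $\bS_n^{-1}$. We consider two criteria:
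\begin{itemize}
  \item \textbf{E-optimality}: $f_E(\bS^{-1})\triangleq\|\bS^{-1}\|$.
  \item \textbf{G-optimality}: $f_G(\bS^{-1})\triangleq\max_{\bx\in\mathcal{X}}\bx^\top\bS^{-1}\bx$.
\end{itemize}
Both are set to $+\infty$ when $\bS$ is singular. Let $\mu_E^\star$ and $\mu_G^\star$ minimize $f_E(\bM(\mu)^{-1})$ and $f_G(\bM(\mu)^{-1})$ over $\Delta_K$. In particular, $\bM(\mu_E^\star)$ and $\bM(\mu_G^\star)$ are invertible.

\section{Convergence analysis}
\label{sec:convergence}

Let $\bS_{E,n}$ and $\bS_{G,n}$ be the information matrices obtained by sampling from $\mu_E^\star$ and $\mu_G^\star$. We compare them with the relaxed optima
\[
  f_{E,n}^\star\triangleq f_E\big((n\bM(\mu_E^\star))^{-1}\big),
  \qquad
  f_{G,n}^\star\triangleq f_G\big((n\bM(\mu_G^\star))^{-1}\big).
\]
Asymptotic notation refers to $n\to\infty$ with $\mathcal{X}$ and $\delta$ fixed, and $1/0$ is read as $+\infty$.

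\begin{theorem}[{\cite[Theorem 3.1]{Rizk}}]
  \label{thm:main}
  Let $0<\delta<1$. If $n\geq 2L\|\bM(\mu_E^\star)^{-1}\|\log(d/\delta)$, then with probability at least $1-\delta$,
  \begin{equation}
    \label{eq:E}
    f_E\big(\bS_{E,n}^{-1}\big)\leq
    \left(1+\frac{1}{\sqrt{\dfrac{n}{2L\|\bM(\mu_E^\star)^{-1}\|\log(d/\delta)}}-1}\right)f_{E,n}^\star .
  \end{equation}
  Moreover, set $\sigma^2\triangleq L^2\sum_{k}[\mu_G^\star]_k(1-[\mu_G^\star]_k)$. With probability at least $1-2\delta$,
  \begin{equation}
    \label{eq:G}
    f_G\big(\bS_{G,n}^{-1}\big)\leq
    \left(1+\frac{L}{d}\|\bM(\mu_G^\star)^{-1}\|^2\sqrt{\frac{2\sigma^2}{n}\log(d/\delta)}
    +o\left(\frac{1}{\sqrt n}\right)\right)f_{G,n}^\star .
  \end{equation}
\end{theorem}

Both bounds come from one event, $\bS_n\succeq(1-\varepsilon)\,\bbE\bS_n$. No union bound is needed, so we actually obtain \eqref{eq:G} with probability $1-\delta$. The remainder is explicit and of order $1/n$, and the bound holds for every $n>2L\|\bM(\mu_G^\star)^{-1}\|\log(d/\delta)$. The proof is in Appendix~\ref{sec:chernoff}.

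\subsection{Removing the dimension from the logarithm}

Theorem 3.2 of \cite{Rizk} refines \eqref{eq:G} by replacing $2\sigma^2\log(d/\delta)$ with $4\sigma^2\log(\tilde d/\delta)$.\footnote{We read $\sigma^2$ in that statement as defined in the theorem preceding it, that is, as in Theorem~\ref{thm:main}. The appendix of \cite{Rizk} also uses this symbol for a matrix variance.} The quantity $\tilde d$ is built from the variance $\bV$ of one summand of $\bS_{G,n}$. It is the sum of a non-negative term and the upper intrinsic dimension
\[
  \frac{\Tr(\bV-\lmin(\bV)\bI)}{\|\bV\|-\lmin(\bV)}\geq1 .
\]
Thus $\tilde d\geq1$ whenever it is defined, and the refinement is implied by the following statement.

\begin{theorem}
  \label{thm:refined}
  Let $0<\delta<1/2$ and let $n$ be large enough that
  \[
    \gamma\triangleq\frac{L}{d}\|\bM(\mu_G^\star)^{-1}\|^2\sqrt{\frac{2\sigma^2}{n}\log(1/\delta)}<1 .
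  \]
  Then with probability at least $1-2\delta$,
  \[
    f_G\big(\bS_{G,n}^{-1}\big)\leq\frac{f_{G,n}^\star}{1-\gamma}=\big(1+\gamma+O(1/n)\big)f_{G,n}^\star .
  \]
\end{theorem}

This takes no further concentration inequality, because the factor in front of the logarithm is large enough to absorb $\log d$. The computation is in Appendix~\ref{sec:dimension}.

\section{Conclusion}

The guarantees of \cite{Rizk} for randomized E and G-optimal designs follow from one lower tail bound, and that bound follows from an entrywise comparison of power series. The argument uses that the summands have rank one and a common distribution. This is always the case for the designs considered here, whereas the general inequalities of \cite{Mackey,TroppBook} also cover sums without this structure.

\appendix

\section{A Chernoff inequality for rank-one matrices}
\label{sec:chernoff}

\subsection{Additional notations}

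Between matrices, $\bA\leq\bB$ denotes the \emph{entrywise} order, as opposed to $\bA\preceq\bB$. Each entry of $\exp(\bA)=\sum_{p\geq0}\bA^p/p!$ is a power series in the entries of $\bA$ with non-negative coefficients. Therefore
\begin{equation}
  \label{eq:monotone}
  \mathbf{0}\leq\bA\leq\bB\quad\Longrightarrow\quad\exp(\bA)\leq\exp(\bB).
\end{equation}

\subsection{A useful lemma}

\begin{lemma}[Rank-one update]
  \label{lma:update}
  Let $\bA\in\bbR^{d\times d}$ be symmetric, let $\|\bz\|^2\leq R$ and $\eta\geq0$, and set $\bB=\bA-\eta\bz\bz^\top$. Then
  \[
    \bz^\top\exp(\bB)\bz\geq e^{-\eta R}\,\bz^\top\exp(\bA)\bz
    \qquad\text{and}\qquad
    \Tr\exp(\bB)\leq\Tr\exp(\bA).
  \]
\end{lemma}

\begin{proof}
  We may assume $\bz\neq\mathbf{0}$. Let $\bu_1=\bz/\|\bz\|$, and let $\bu_2,\dots,\bu_d$ be an orthonormal basis of $\bz^\perp$ diagonalizing the quadratic form of $\bA$ on that subspace. Choose their signs so that $\bu_1^\top\bA\bu_j\geq0$ for $j\geq2$. In the basis $\bu_1,\dots,\bu_d$, the off-diagonal entries of $\bA$ are non-negative and $\bz\bz^\top=\mathrm{diag}(\|\bz\|^2,0,\dots,0)$.

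  Adding $c\bI$ to $\bA$ multiplies both sides of each claim by $e^c$, so we may assume that the diagonal entries of $\bA$ are at least $\eta R$. Then $\mathbf{0}\leq\bA-\eta R\bI\leq\bB\leq\bA$, and \eqref{eq:monotone} gives
  \[
    e^{-\eta R}\exp(\bA)\leq\exp(\bB)\leq\exp(\bA).
  \]
  Take the $(1,1)$ entry of the first inequality and the trace of the second.
\end{proof}

\subsection{Chernoff inequality}

\begin{theorem}
  \label{thm:chernoff}
  Let $\bz_1,\dots,\bz_n$ be i.i.d.\ random vectors taking finitely many values in $\bbR^d$, with $\bbE[\bz_1\bz_1^\top]=\bI$ and $\|\bz_1\|^2\leq R$. Let $\bT_j\triangleq\sum_{i\leq j}\bz_i\bz_i^\top$. For every $\varepsilon>0$,
  \[
    \bbP\big(\lmin(\bT_n)\leq(1-\varepsilon)n\big)\leq d\,e^{-n\varepsilon^2/(2R)} .
  \]
\end{theorem}

\begin{proof}
  For $\eta\geq0$, let $m(\eta)\triangleq\bbE\Tr\exp(-\eta\bT_n)$, so that $-m'(\eta)=\bbE\Tr\big(\bT_n\exp(-\eta\bT_n)\big)$. We expand the factor $\bT_n$ and apply Lemma~\ref{lma:update} with $\bA=-\eta\bT_{n-1}$ and $\bz=\bz_n$:
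  \begin{align*}
    -m'(\eta)
    &=n\,\bbE\big[\bz_n^\top\exp(-\eta\bT_n)\bz_n\big]
      &&\text{(symmetry of the samples)}\\
    &\geq ne^{-\eta R}\,\bbE\big[\bz_n^\top\exp(-\eta\bT_{n-1})\bz_n\big]
      &&\text{(first claim of the lemma)}\\
    &=ne^{-\eta R}\,\bbE\Tr\exp(-\eta\bT_{n-1})
      &&\text{(independence and }\bbE[\bz_n\bz_n^\top]=\bI)\\
    &\geq ne^{-\eta R}\,m(\eta)
      &&\text{(second claim of the lemma).}
  \end{align*}
  Hence $(\log m)'(\eta)\leq-n(1-\eta R)$. Since $m(0)=d$, this gives $m(\eta)\leq d\,e^{-n\eta+nR\eta^2/2}$.

  If $\lmin(\bT_n)\leq(1-\varepsilon)n$, then $\Tr\exp(-\eta\bT_n)\geq e^{-\eta(1-\varepsilon)n}$. By Markov's inequality, this has probability at most $d\,e^{-n\eta\varepsilon+nR\eta^2/2}$. Take $\eta=\varepsilon/R$.
\end{proof}

It remains to apply this bound to the whitened experiments and to compare constants.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
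  Let $\mu$ be either optimal design, and put
  \[
    \bM=\bM(\mu),\qquad R=L\|\bM^{-1}\|,\qquad \varepsilon=\sqrt{\frac{2R}{n}\log(d/\delta)} .
  \]
  The vectors $\bz_i=\bM^{-1/2}\bx_{k_i}$ satisfy the assumptions of Theorem~\ref{thm:chernoff}. If $\varepsilon<1$, then with probability at least $1-\delta$ we have $\lmin(\bT_n)>(1-\varepsilon)n$, and so
  \[
    \bS_n^{-1}=\bM^{-1/2}\bT_n^{-1}\bM^{-1/2}\preceq\frac{(n\bM)^{-1}}{1-\varepsilon}.
  \]
  Each criterion is a maximum of quadratic forms. On this event, therefore,
  \begin{equation}
    \label{eq:master}
    f(\bS_n^{-1})\leq\frac{f\big((n\bM)^{-1}\big)}{1-\varepsilon}
    \qquad\text{for } f\in\{f_E,f_G\}.
  \end{equation}

  \emph{E-optimality.} The assumption on $n$ says that $\varepsilon\leq1$. For $\varepsilon<1$, \eqref{eq:master} is exactly \eqref{eq:E}, because $1/(1-\varepsilon)=1+1/(\varepsilon^{-1}-1)$. For $\varepsilon=1$, the right-hand side of \eqref{eq:E} is infinite.

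  \emph{G-optimality.} If $d=1$, then $\mu$ is supported on experiments with $\|\bx_k\|^2=L$, so $\bS_n=n\bM$ almost surely and there is nothing to prove. Let $d\geq2$, and let $\bP_k$ be an orthogonal projection of rank $d-1$ with $\bP_k\bx_k=\mathbf{0}$. Since $\lmin(\bM)=L/R$,
  \[
    d\,\frac LR\leq\Tr\bM\leq L
    \qquad\text{and}\qquad
    (d-1)\frac LR\leq\Tr(\bP_k\bM)=\sum_{j\neq k}\mu_j\|\bP_k\bx_j\|^2\leq(1-\mu_k)L .
  \]
  Thus $R\geq d$ and $1-\mu_k\geq(d-1)/R$ for every $k$. The constant $C\triangleq\frac Ld\|\bM^{-1}\|^2\sigma$ appearing in \eqref{eq:G} then satisfies
  \begin{equation}
    \label{eq:constant}
    C^2=\frac{R^4}{d^2}\sum_{k=1}^K\mu_k(1-\mu_k)\geq\frac{R^4}{d^2}\cdot\frac{d-1}{R}\geq(d-1)R .
  \end{equation}
  In particular $R\leq C^2$. For $n>2R\log(d/\delta)$, the factor in \eqref{eq:master} is therefore
  \[
    \frac1{1-\varepsilon}=1+\varepsilon+\frac{\varepsilon^2}{1-\varepsilon}
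    \leq1+C\sqrt{\frac2n\log(d/\delta)}+\frac{\varepsilon^2}{1-\varepsilon}.
  \]
  The last term is $O(1/n)$, which proves \eqref{eq:G}.
\end{proof}

\section{Removing the dimension from the logarithm}
\label{sec:dimension}

\begin{proof}[Proof of Theorem~\ref{thm:refined}]
  The case $d=1$ is immediate as above. For $d\geq2$, apply \eqref{eq:master} to $\mu_G^\star$ with $2\delta$ in place of $\delta$. From $d\leq2^{d-1}$ and $2<1/\delta$ we get $d/(2\delta)\leq2^{d-2}/\delta\leq\delta^{-(d-1)}$. By \eqref{eq:constant},
  \[
    \varepsilon^2=\frac{2R}{n}\log\frac{d}{2\delta}
    \leq\frac{2(d-1)R}{n}\log\frac1\delta
    \leq\frac{2C^2}{n}\log\frac1\delta=\gamma^2 .
  \]
  Hence $\varepsilon\leq\gamma<1$ and $1/(1-\varepsilon)\leq1/(1-\gamma)$.
\end{proof}

\begin{remark}
  The Kiefer--Wolfowitz theorem \cite{KW}, which we have not used, states that $\max_k\bx_k^\top\bM(\mu_G^\star)^{-1}\bx_k=d$. It allows the choice $R=d$ in the derivation of \eqref{eq:master}. For $n>2d\log(d/\delta)$, this gives with probability at least $1-\delta$
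  \[
    f_G\big(\bS_{G,n}^{-1}\big)\leq\frac{f_{G,n}^\star}{1-\sqrt{2d\log(d/\delta)/n}},
  \]
  whatever the conditioning of $\bM(\mu_G^\star)$.
\end{remark}

\end{document}
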